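\documentclass[letterpaper,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title[Childcare allocation under changing priorities]{Childcare allocation under changing priorities:\\ a maximal domain and a golden-ratio bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Atay and Romero-Medina give a stable and strategy-proof mechanism for two-period childcare markets in which each school ranks the students in the same way in both periods. We keep their preference domain and determine how far this assumption can be relaxed. First, we characterize the largest domain of quotas and rankings that contains theirs and guarantees such a mechanism. It includes every school at which no student moves by more than one place. At a school whose quota grows, a single student falling two places can already be too much. Second, we allow arbitrary rankings and let each school enroll up to $R$ times its quotas, rounded down, while blocking is still judged at the original quotas. A strategy-proof mechanism without blocking pairs then exists in every two-period market if and only if $R\geq(1+\sqrt5)/2$. Both impossibility results apply to all mechanisms. They use one school with changing priorities, together with one-seat schools that have no extra seats.
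\end{abstract}

\maketitle

\hfill\emph{``So the last shall be first, and the first last.''}\footnote{Matthew 20:16, King James Version.}

\section{Introduction}

A family that takes a place in a nursery usually expects to keep it the following year. Its standing among the applicants need not last as long. An older sibling who earns the family priority this year may have left by the next. The room for infants and the room for toddlers may use different admission criteria. When a nursery feeds into a school, the two rankings may even be drawn up by different authorities. In each case, a clearinghouse that allocates both years at once faces two priority orders at the same facility.

\citet{ar23} propose such a clearinghouse. In their model, a family asks either for two years at one school or for a claim to a second-year seat alone. They adapt the deferred acceptance algorithm of \citet{gs62} and obtain a stable and strategy-proof mechanism. They assume that the priority order of each school is the same in the two years.

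Existence does not depend on this assumption. With two different orders, the model becomes a special case of the university dual admission problem, in which stable matchings always exist \citep{bcs25}. We show that strategy-proofness depends on it heavily, and we measure the dependence in two ways.

The first measure is the amount of change that can be tolerated. We define a pattern in the two orders of a school, which we call a \emph{reversal}. If no school has a reversal, a stable and strategy-proof mechanism exists (Theorem~\ref{thm:suff}). If some school has one, then two additional one-seat schools with unchanging priorities rule out every such mechanism (Theorem~\ref{thm:nec}). In particular, every student may move by one place at every school. However, at any school with more seats in the second year than in the first, one student falling two places can cause an impossibility (Corollary~\ref{cor:one}).

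The second measure is the number of extra seats needed when priorities change arbitrarily. We keep the quotas as entitlements: a student may be turned away only if, in some year that she needs, a full quota of enrolled students outranks her. Enrollment may exceed the quotas. There are then two crude ways to keep the two orders from interfering. A school can enlarge its first year to the size of its second and use only the second order. Alternatively, it can hold separate competitions for the two kinds of family and seat the winners of both in the second year. Our main lower bound shows that, up to a single seat, no strategy-proof mechanism can guarantee to do better, when the other schools keep their quotas (Theorem~\ref{thm:seats}). It follows that the least factor by which all quotas must be multiplied, with rounding down, is exactly the golden ratio (Theorem~\ref{thm:golden}). Stability alone needs no extra seats, so the whole of this worst-case expansion, almost $62\%$, is due to incentives.

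\subsection{Related literature}

The closest papers, besides \citet{ar23}, concern nested quotas. \citet{bfim10} show that deferred acceptance finds a stable matching when nested quotas are governed by consistent rankings. \citet{bcs25} drop consistency. They prove existence through Scarf's lemma and observe that a proposal algorithm can cycle. \citet{c26} shows that finding a stable matching in their model is PPAD-complete. These results are about existence and computation. To our knowledge, the incentive question for inconsistent rankings has not been settled before.

\citet{kmt14} prove that stability and strategy-proofness are incompatible in a daycare model with overlapping cohorts and priorities that depend on past assignments. We have one cohort, and both orders are fixed and known in advance. \citet{kk18} show that a hierarchy of regional caps is the condition for a stable and strategy-proof mechanism under distributional constraints. Our two quotas also form a hierarchy, but each level ranks individual students, and the difficulty comes from the disagreement between the levels.

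Our first result is a characterization of priority structures, in the manner of \citet{e02} and \citet{t18}. All our positive results rest on \citet{hm05}. \citet{hkw21} give necessary conditions for a stable and strategy-proof mechanism when each institution has a given choice function. Those conditions do not settle our problem. Here a school may have several stable ways to select from the same applicants, and a mechanism may decide among them using the entire profile of reports. We rule out all such mechanisms by changing one list at a time, a method that goes back to \citet{r82}.

Finally, \citet{nv18} restore stability with couples by changing each capacity by at most two. For budget constraints, \citet{ki17} give a near-feasible strategy-proof mechanism, and a manipulable one with the best possible violation. We determine the best possible factor \emph{subject to} strategy-proofness, in a model where no violation is needed without it.

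Section~\ref{sec:model} sets out the model. Section~\ref{sec:results} contains the results and their proofs, and Section~\ref{sec:end} discusses what remains open.

\section{Model}\label{sec:model}

There are finite sets $I$ of students and $S$ of schools, and two periods. In period $t\in\{1,2\}$, school $s$ has a positive integer \emph{quota} $q_s^t$ and a strict \emph{priority order} $\pi_s^t$ over $I$. Superscripts on $q$, $Q$, $\pi$ and $\mu$ always denote periods, and we omit the subscript $s$ when the school is clear. A school is \emph{time-invariant} if $\pi_s^1=\pi_s^2$. A \emph{market} is a tuple $(I,S,\pi,q)$.

Each student privately knows her \emph{type}, early or late, and an ordered \emph{list} of acceptable schools. An \emph{early} student needs a seat at the same school in both periods. A \emph{late} student needs a seat in period 2 only. Every other arrangement, including one meant for the other type, is worse for her than staying at home. These are the willingness-to-remain and priority-only preferences of \citet{ar23}, in the form in which their mechanism uses them. A \emph{profile} specifies a type and a list for each student.

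Given a profile, a \emph{matching} $\mu$ assigns each student to a school on her list or leaves her unassigned. Thus individual rationality is part of the definition. We write $\mu^2(s)$ for the set of students at $s$, and $\mu^1(s)$ for the early students among them. A student \emph{desires} $s$ if $s$ is on her list and she prefers it to her assignment. She is \emph{excluded from $s$ in period $t$} if she needs period $t$ and at least $q_s^t$ members of $\mu^t(s)$ are above her under $\pi_s^t$. She \emph{blocks} with $s$ if she desires $s$ and is excluded from it in neither period.

\begin{definition}\label{def:stable}
Let $Q=(Q_s^t)$ be integer \emph{ceilings} with $Q_s^t\geq q_s^t$. A matching is \emph{$Q$-stable} if $|\mu^t(s)|\leq Q_s^t$ for all $s$ and $t$, and no student blocks with any school. It is \emph{stable} if this holds with $Q=q$. For a real number $R\geq1$, it is \emph{$R$-stable} if this holds with $Q_s^t=\lfloor Rq_s^t\rfloor$.
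\end{definition}

Blocking always refers to the quotas $q$, so seats above the quota need not be given out by priority. Proposition~\ref{pro:adjusted} treats the stricter requirement that they are.

A \emph{mechanism} for a market maps profiles to matchings. It is stable, $Q$-stable or $R$-stable if all its outcomes are. It is \emph{strategy-proof} if no student ever gains by misreporting her type or her list.

\begin{remark}\label{rem:exist}
A stable matching exists at every profile. In the university dual admission problem, each program belongs to one university, and universities and programs have their own quotas and rankings. A stable assignment always exists there \citep[Theorems 3.3 and 3.4]{bcs25}. To obtain our model, view $s$ as a university with quota $q_s^2$ and ranking $\pi_s^2$. Give it one program for early students, with quota $q_s^1$ and ranking $\pi_s^1$, and one for late students whose quota never binds.
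\end{remark}

A \emph{one-seat school} is a time-invariant school whose quotas and ceilings all equal one. In a $Q$-stable matching, a student can desire a one-seat school only if it is held by a student of higher priority. We use this fact repeatedly.

\section{Results}\label{sec:results}

Our mechanisms run deferred acceptance with a suitable choice rule at each school. Given the students' types, a \emph{rule} for school $s$ selects a subset $C(A)$ from each set $A$ of applicants. We call the rule \emph{admissible} for the ceilings $Q_s$ if, for all types and all $A\subseteq A'\subseteq I$:
\begin{enumerate}
\item[(a)] $A\setminus C(A)\subseteq A'\setminus C(A')$;
\item[(b)] $|C(A)|\leq|C(A')|$;
\item[(c)] enrolling $C(A)$ at $s$ respects $Q_s$ and excludes each member of $A\setminus C(A)$ in some period.
\end{enumerate}

\begin{lemma}\label{lem:da}
If every school $s$ has an admissible rule for $Q_s$, then there is a $Q$-stable and strategy-proof mechanism.
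\end{lemma}

\begin{proof}
Let students propose down their lists, and let each school hold its choice from all who have proposed to it so far. By (a), rejections are final. At the end, a student who desires $s$ has proposed to $s$ and is not chosen, so the outcome is $Q$-stable by (c).

Conditions (a) and (b) are substitutability and the law of aggregate demand. When all choice rules satisfy both, truthful reporting of lists is a dominant strategy in student-proposing deferred acceptance (\citealp[Theorem 11]{hm05}; see \citealp{as13}, for choice rules as primitives). A student who misreports her type is either unassigned or receives an unacceptable arrangement.
\end{proof}

If $Q^1\geq q^2$, the \emph{pooled rule}, which takes the best $q^2$ applicants under $\pi^2$, is admissible.\footnote{Here and below, a rule that takes the best $m$ members of a set takes all of them if there are fewer than $m$.} Hence schools with $q^1\geq q^2$ pose no problem. For a school with $q^1<q^2$, we consider the following rule.

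\smallskip
\noindent\textit{Two-step rule.}

\noindent\textsc{Step 1.} Let $F(A)$ consist of all late members of $A$ and the best $q^1$ early members of $A$ under $\pi^1$.

\noindent\textsc{Step 2.} Let $C(A)$ consist of the best $q^2$ members of $F(A)$ under $\pi^2$.
\smallskip

At a time-invariant school, this is the usual rule for nested quotas. Example~\ref{ex:main} shows what can go wrong when the orders differ.

\begin{example}\label{ex:main}
A school has quotas $(q^1,q^2)=(1,2)$. Students $a$ and $b$ are early, and $p$ and $p'$ are late. The priorities are
\[
\pi^1:\ p',a,b,p, \qquad\qquad \pi^2:\ p',b,p,a.
\]
Table~\ref{tab:ex} lists the stable selections from three sets of applicants. Student $b$ must be rejected from the smallest set and admitted from the largest, because the late students push out her rival $a$. On the largest set, the two-step rule selects $\{p,p'\}$, and $b$ blocks.
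\end{example}

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|}
\hline
Applicants & Stable selections\\
\hline\hline
$a,b$ & $\{a\}$\\ \hline
$a,b,p'$ & $\{a,p'\}$ or $\{b,p'\}$\\ \hline
$a,b,p,p'$ & $\{b,p'\}$\\ \hline
\end{tabular}
\medskip
\caption{Stable selections in Example~\ref{ex:main}.}\label{tab:ex}
\end{table}

The next definition describes this pattern for general quotas.

\begin{definition}\label{def:rev}
A school has a \emph{reversal} if $q^1<q^2$ and there is a set $Z$ of $q^2+2$ students, with members $a$ and $b$, such that:
\begin{enumerate}
\item[(i)] under $\pi^2$, student $a$ is last in $Z$ and $b$ is not among the last two in $Z$;
\item[(ii)] under $\pi^1$, at least $q^1$ members of $Z$, including $a$, are above $b$.
\end{enumerate}
\end{definition}

A time-invariant school has no reversal, since the two orders must disagree on $a$ and $b$. The following theorem therefore extends the existence of a stable and strategy-proof mechanism beyond the markets of \citet{ar23}.

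\begin{theorem}\label{thm:suff}
A school without a reversal has an admissible rule for $Q_s=q_s$. Consequently, every market in which no school has a reversal admits a stable and strategy-proof mechanism.
\end{theorem}

\begin{proof}
If $q^1\geq q^2$, use the pooled rule. Otherwise, use the two-step rule. It respects both quotas. It satisfies (b) because $|F(A)|$ is nondecreasing in $A$. For the remaining conditions we need the following claim.

\smallskip
\noindent\emph{Claim. If some early member of $F(A)$ is not in $C(A)$, then every $b\in A\setminus F(A)$ is below all of $C(A)$ under $\pi^2$.}
\smallskip

Suppose instead that such a $b$ is above some $c\in C(A)$. Let $E$ be the set of early members of $F(A)$. Since $b$ was removed in Step 1, $|E|=q^1$ and all of $E$ is above $b$ under $\pi^1$. The set $D=E\setminus C(A)$ is nonempty, so $|C(A)|=q^2$, and $C(A)$ has $q^2-q^1+|D|$ late members. Let $L$ consist of $q^2-q^1+1$ of them, and put $Z=E\cup L\cup\{b\}$. Then $|Z|=q^2+2$.

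Under $\pi^2$, the members of $D$ are below all of $C(A)$, and hence below $b$. So the last member $a$ of $Z$ lies in $D\subseteq E$. If $|D|\geq2$, then $b$ is above two members of $D$. If $|D|=1$, then $C(A)\subseteq Z$ and $b$ is above both $a$ and $c$. In either case we have a reversal, which proves the claim.

We now check (c). Members of $F(A)\setminus C(A)$ are excluded in period 2. A student $b\in A\setminus F(A)$ is excluded in period 1 if all early members of $F(A)$ are chosen. Otherwise she is excluded in period 2, by the claim.

For (a), it suffices to consider $A'=A\cup\{j\}$. Suppose that $i\in A\setminus C(A)$ and $i\in C(A')$. Then $i\in F(A')$, and so $i\in F(A)$. Under $\pi^2$, at least $q^2$ members of $F(A)$ are above $i$, but at most $q^2-1$ members of $F(A')$ are. Adding $j$ removes at most one student from $F(A)$, and does so only if $j$ is early and takes her place. Hence $j$ is early and replaces a student $b$, where $b$ is above $i$ and $j$ is below $i$ under $\pi^2$. Moreover, exactly $q^2-1$ members of $F(A')$ are above $i$. Thus $j\in F(A')\setminus C(A')$, while $b\in A'\setminus F(A')$ is above $i\in C(A')$. This contradicts the claim for $A'$.

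The second statement follows from Lemma~\ref{lem:da}.
\end{proof}

\subsection{Maximal domain}

We next show that a reversal defeats every mechanism, whether or not it is based on choice rules.

\begin{theorem}\label{thm:nec}
Suppose that school $s$ has a reversal. There is a priority order such that no market containing $s$ and two one-seat schools with that order admits a stable and strategy-proof mechanism.
\end{theorem}

\begin{proof}
Take $Z$, $a$ and $b$ as in Definition~\ref{def:rev}. Let $E\subseteq Z$ consist of $q^1$ students above $b$ under $\pi^1$, with $a\in E$. The set $L=Z\setminus(E\cup\{b\})$ has $q^2-q^1+1\geq2$ members. Choose distinct $p,p'\in L$. Let the one-seat schools $x$ and $y$ rank $a,b,p,p'$ first, in this order.

In all the profiles below, the members of $E\cup\{b\}$ are early and those of $L$ are late. Students outside $Z$ list no school. Student $a$ lists $(s,x)$, and the members of $Z\setminus\{a,b,p,p'\}$ list only $s$. The remaining lists are as follows.
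\[
\begin{array}{|c|c|c|c|}
\hline
\text{Profile} & p & p' & b\\ \hline\hline
1 & (y) & (x) & (s,y)\\ \hline
2 & (y) & (x,s) & (s,y)\\ \hline
3 & (y,x) & (x,s) & (s,y)\\ \hline
4 & (x,s) & (x,s) & (s,y)\\ \hline
5 & (x,s) & (x,s) & (s,x)\\ \hline
\end{array}
\]

Consider a stable matching at any of these profiles. Let $k$ be the number of students in $\{p,p'\}$ who are at $s$ or desire $s$. No member of $E$ can be excluded from $s$ in period 1, since $|E|=q^1$ and $b$ is below all of $E$. Three facts follow.

\begin{enumerate}
\item[(F1)] \emph{If $k=0$, then $a$ is at $s$.} At most $|Z|-3=q^2-1$ other students are at $s$, so $a$ is not excluded in period 2 either.
\item[(F2)] \emph{If $b$ is not at $s$, then $a$ is.} At most $q^2-1$ members of $Z$ are above $b$ under $\pi^2$. So $b$ is excluded in period 1, which requires all of $E$ to be at $s$.
\item[(F3)] \emph{If $a$ is at $s$, then $b$ is not, and $k\leq1$.} Since $a$ is last in $Z$ under $\pi^2$ and takes one of the $q^2$ seats, no member of $Z$ is excluded in period 2. Hence $s$ enrolls all of $E$, all of $L\setminus\{p,p'\}$, and $k$ members of $\{p,p'\}$. These are $q^2-1+k$ students, and $E$ fills the first period.
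\end{enumerate}

Now suppose that a mechanism is stable and strategy-proof.

At Profile 1, $a$ is at $s$ by (F1), so $p'$ receives $x$.

At Profile 2, $p'$ still receives $x$, or she would report as in Profile 1. Since $a$ has higher priority at $x$, she must be at $s$. By (F3), $b$ is not at $s$. So $b$ receives $y$, and $p$ is unassigned.

At Profile 3, $p$ does not receive $y$, or she would manipulate at Profile 2. Hence $b$ holds $y$. By (F2), $a$ is at $s$, and so $p$ receives $x$.

At Profile 4, $p$ still receives $x$, or she would report as in Profile 3. As before, $a$ is at $s$ and $b$ is not.

At Profile 5, $b$ is not at $s$, or she would manipulate at Profile 4. By (F2), $a$ is at $s$, and so $b$ receives $x$. Then neither $p$ nor $p'$ receives $x$, and $k=2$. This contradicts (F3).
\end{proof}

Call a set of triples $(q_s,\pi_s^1,\pi_s^2)$ \emph{safe} if every market whose schools are drawn from it admits a stable and strategy-proof mechanism. By Theorems~\ref{thm:suff} and~\ref{thm:nec}, the triples without a reversal form the unique maximal safe set that contains the time-invariant ones. This set allows very little movement in general.

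\begin{corollary}\label{cor:one}
\textup{(i)} If no student's rank changes by more than one place at any school, then a stable and strategy-proof mechanism exists, whatever the quotas.

\textup{(ii)} For all $1\leq q^1<q^2$, there is a three-school market without such a mechanism in which two schools are time-invariant, the third has quotas $(q^1,q^2)$, and its second order is obtained from its first by moving one student down two places.
\end{corollary}

\begin{proof}
In a reversal, $a$ is at least one place above $b$ under $\pi^1$ and at least two places below her under $\pi^2$. So one of them moves by at least two places, and (i) follows from Theorem~\ref{thm:suff}. For (ii), take $q^2+2$ students. Let $a$ and $b$ occupy places $q^2$ and $q^2+1$ under $\pi^1$, and obtain $\pi^2$ by moving $a$ to the end. This is a reversal with $Z=I$, and Theorem~\ref{thm:nec} applies.
\end{proof}

\subsection{Extra seats}

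We now allow arbitrary priorities and ask which ceilings restore strategy-proofness.

\begin{theorem}\label{thm:seats}
Fix quotas $(q^1,q^2)$ and ceilings $(Q^1,Q^2)$ for a school $s$.

\textup{(i)} If $Q^1\geq q^2$ or $Q^2\geq q^1+q^2$, then $s$ has an admissible rule, whatever its priorities.

\textup{(ii)} If $Q^1<q^2$ and $Q^2\leq q^1+q^2-2$, then there is a market consisting of $s$, with suitable priorities, and one-seat schools, in which no $Q$-stable mechanism is strategy-proof.
\end{theorem}

The idea behind (ii) is as follows. School $s$ ranks a long line of early students in opposite orders in the two periods. With no late applicants, it must admit the front of the line. With many, it can admit only a few early students. We withdraw the late applicants one at a time and follow a marginal admitted student along the line. The ceiling forces her neighbor to be admitted too, so the two of them vacate an odd-numbered and an even-numbered school together. Each late applicant, as she withdraws, switches from asking for odd schools to asking for even ones. Her incentives then give a lower bound on the marginal position that falls by only two places per withdrawal. If the line is long, the front is never reached.

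\begin{proof}
(i) If $Q^1\geq q^2$, use the pooled rule. If $Q^2\geq q^1+q^2$, use the \emph{split rule}: take the best $q^1$ early applicants under $\pi^1$ and the best $q^2$ late applicants under $\pi^2$. Each part satisfies (a) and (b), and the ceilings are respected. Rejected early students are excluded in period 1, and rejected late students in period 2.

\smallskip
(ii) Put $e=Q^2-q^2$, so that $0\leq e\leq q^1-2$. Let $K=Q^1+Q^2+1$, and let $N$ be the least odd integer with $N\geq2K+e+3$.

\smallskip
\noindent\emph{The market.} There are early students $w_1,\dots,w_N$, and late students $d_1,\dots,d_e$ and $p_1,\dots,p_K$. Besides $s$, there are one-seat schools $x_1,\dots,x_N$. The priorities are given below, with omitted students placed last in any order:
\begin{align*}
\pi_s^1&:\ w_1,w_2,\dots,w_N;\\
\pi_s^2&:\ p_1,\dots,p_K,\ w_N,w_{N-1},\dots,w_1;\\
x_n\ (n\text{ odd})&:\ w_n,\ d_1,\dots,d_e,\ p_1,p_2,\dots,p_K;\\
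x_n\ (n\text{ even})&:\ w_n,\ d_1,\dots,d_e,\ p_K,p_{K-1},\dots,p_1.
\end{align*}
In every profile that we use, $w_n$ lists $(s,x_n)$ and each $d_h$ lists $(x_1,\dots,x_N)$. Only the lists of $p_1,\dots,p_K$ vary.

\smallskip
\noindent\emph{The structure of $Q$-stable matchings.} Take a $Q$-stable matching at such a profile. Let $\sigma$ be the $(e+1)$-th smallest index $n$ for which $w_n$ is at $s$. If there are at most $e$ such indices, let $\sigma=\infty$. Call $x_n$ \emph{open} if it is empty or held by one of $p_1,\dots,p_K$.

If $w_n$ is not at $s$, she holds $x_n$. Consider the remaining schools $x_n$ in increasing order of index. By induction on $h$, student $d_h$ holds the $h$-th of them if it exists, and is unassigned otherwise. Therefore
\begin{equation}\label{eq:open}
x_n\text{ is open if and only if $w_n$ is at $s$ and }n\geq\sigma.
\end{equation}
Next, we claim that
\begin{equation}\label{eq:pair}
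\text{if }\sigma<N,\text{ then $w_{\sigma+1}$ is at $s$.}
\end{equation}
Exactly $e+1<q^1$ students at $s$ are above $w_{\sigma+1}$ under $\pi_s^1$. The same $e+1$ students are below her under $\pi_s^2$, so at most $Q^2-(e+1)=q^2-1$ students at $s$ are above her under $\pi_s^2$. She is excluded in neither period, which proves \eqref{eq:pair}.

For $1\leq m<N$, let $X(m)$ be the list of schools $x_n$ with $n\leq m$ and $n\equiv m\pmod 2$, in increasing order. Then
\begin{equation}\label{eq:key}
X(m)\text{ contains an open school if and only if }\sigma\leq m.
\end{equation}
Indeed, if $\sigma>m$, no school in $X(m)$ is open, by \eqref{eq:open}. If $\sigma\leq m$, then both $x_\sigma$ and $x_{\sigma+1}$ are open, by \eqref{eq:open} and \eqref{eq:pair}, and one of them belongs to $X(m)$.

\smallskip
\noindent\emph{The profiles.} Put $m_j=N-2j$ for $1\leq j\leq K+1$. These numbers are odd, and $m_{K+1}\geq e+1$. For $0\leq j\leq K$, let $P_j$ be the profile in which
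\[
p_h\text{ lists }
\begin{cases}
X(m_h-1) & \text{if }h\leq j,\\
X(m_h)\text{ followed by }s & \text{if }h>j.
\end{cases}
\]
Suppose that a mechanism is $Q$-stable and strategy-proof. Write $\sigma(P)$ for the value of $\sigma$ in its outcome at $P$. We prove by induction that
\begin{equation}\label{eq:ind}
\sigma(P_j)>m_{j+1}\qquad\text{for }0\leq j\leq K.
\end{equation}

At $P_0$, at most $Q^1$ early students are at $s$, so at most $Q^1$ schools are open. At most $Q^2$ students are at $s$. Since $K>Q^1+Q^2$, some $p_h$ is unassigned and desires $s$. She is excluded in period 2, so at least $q^2$ of $p_1,\dots,p_K$ are at $s$. This leaves room for at most $e$ early students. Hence $\sigma(P_0)=\infty$.

Now let $j\geq1$ and assume that $\sigma(P_{j-1})>m_j$. By \eqref{eq:key}, $p_j$ receives no school of $X(m_j)$ at $P_{j-1}$. Let $P'$ be obtained from $P_{j-1}$ by changing her list to $X(m_j)$ followed by $X(m_j-1)$.

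At $P'$, she again receives no school of $X(m_j)$, since otherwise she would manipulate at $P_{j-1}$. Thus she desires all of them. These schools have odd indices, and $p_1,\dots,p_{j-1}$ list only schools with even indices. So an open school in $X(m_j)$ would be empty or held by a student of lower priority, and $p_j$ would block. By \eqref{eq:key}, $\sigma(P')>m_j$. It follows that no school of $X(m_j-1)$ is open either, and $p_j$ is unassigned at $P'$.

The profile $P_j$ differs from $P'$ only in that $p_j$ lists just $X(m_j-1)$. She is unassigned at $P_j$, since otherwise she would manipulate at $P'$. The schools she lists have even indices, and $p_{j+1},\dots,p_K$ list no such school. So, once more, she would block with any open school in $X(m_j-1)$. By \eqref{eq:key}, $\sigma(P_j)>m_j-1>m_{j+1}$. This proves \eqref{eq:ind}.

At $P_K$, no late student lists $s$. Hence at most $Q^1<q^2$ students are at $s$, and nobody is excluded from it in period 2. None of $w_1,\dots,w_{e+1}$ can be excluded in period 1, so all of them are at $s$. Thus $\sigma(P_K)=e+1\leq m_{K+1}$, contradicting \eqref{eq:ind}.
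\end{proof}

The two parts of Theorem~\ref{thm:seats} differ by one seat, which does not affect the optimal factor.

\begin{theorem}\label{thm:golden}
Let $R\geq1$. Every two-period market admits an $R$-stable and strategy-proof mechanism if and only if $R\geq\varphi=(1+\sqrt5)/2$.
\end{theorem}

\begin{proof}
Suppose that $R\geq\varphi$, so that $1+1/R\leq R$, and consider any school. If $q^2\leq Rq^1$, then $Q^1\geq q^2$. Otherwise $q^1+q^2<(1+1/R)q^2\leq Rq^2$, and so $Q^2\geq q^1+q^2$. Theorem~\ref{thm:seats}(i) and Lemma~\ref{lem:da} give the mechanism.

Suppose that $R<\varphi$, so that $R(R-1)<1$. Let $q^2=\lfloor Rq^1\rfloor+1$. Then $Q^1<q^2$, and for $q^1$ large enough,
\[
Q^2-q^2\leq(R-1)q^2\leq R(R-1)q^1+(R-1)\leq q^1-2.
\]
Since $R<2$, a school with quota one has ceiling one. The market of Theorem~\ref{thm:seats}(ii) therefore has no $R$-stable and strategy-proof mechanism.
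\end{proof}

\begin{remark}
The impossibility proofs never change a student's type, so they hold even if types are public. They also hold for lotteries over $Q$-stable matchings, if strategy-proofness means that truthful reporting maximizes, for every $r$, the probability of receiving one of the first $r$ schools on the true list. Each use of incentives above concerns such an event, with probability zero under the truth or probability one under a deviation. So every step holds with probability one.
\end{remark}

\subsection{Three variations}

First, one may ask, in the spirit of \citet{nv18}, that the outcome be exactly stable for adjusted quotas. Call a matching \emph{stable after adjustment} if it is stable for some quotas $\hat q$ with $q\leq\hat q\leq Q$, where $\hat q$ may depend on the profile. Such a matching is $Q$-stable. The pooled rule meets this requirement when $Q^1\geq q^2$, with $\hat q=(Q^1,q^2)$. Below that threshold, extra seats in the second period do not help.

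\begin{proposition}\label{pro:adjusted}
Let $2\leq q^1\leq Q^1<q^2\leq Q^2$. There is a market consisting of a school with these quotas and ceilings, and one-seat schools, in which no strategy-proof mechanism is always stable after adjustment.
\end{proposition}

\begin{proof}
Repeat the proof of Theorem~\ref{thm:seats}(ii) with $e=0$. The equation $e=Q^2-q^2$ was used only for \eqref{eq:pair} and for $\sigma(P_0)=\infty$. Under stability for $\hat q$, a student excluded in period 2 is below \emph{every} student at $s$ under $\pi_s^2$. Student $w_{\sigma+1}$ is above $w_\sigma$ under $\pi_s^2$. Under $\pi_s^1$, only one student at $s$ is above her, while $\hat q^1\geq2$. This gives \eqref{eq:pair}. At $P_0$, every student at $s$ is above an unassigned $p_h$ under $\pi_s^2$, so no early student is at $s$ and $\sigma(P_0)=\infty$.
\end{proof}

Second, the change in priorities may be bounded. If ranks at a school move by at most $\Delta$ places and the other schools keep their quotas, the number of extra seats it needs in the worst case grows linearly in $\Delta$.

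\begin{proposition}\label{pro:drift}
\textup{(i)} If no student's rank at $s$ changes by more than $\Delta$ places, then $s$ has an admissible rule for the ceilings $(q^1+\Delta,q^2)$.

\textup{(ii)} For every integer $k\geq0$, there is a market consisting of a school $s$ and one-seat schools, in which ranks at $s$ change by at most $17k+21$ places and no strategy-proof mechanism is $Q$-stable for $Q_s=(q_s^1+k,q_s^2+k)$.
\end{proposition}

\begin{proof}
(i) Use the rule that Theorem~\ref{thm:suff} gives for a time-invariant school with order $\pi^2$ and quotas $(q^1+\Delta,q^2)$. We need only check a rejected early student $i$ who has $q^1+\Delta$ chosen early students above her under $\pi^2$. Let $r$ be her rank under $\pi^2$. The first $r-1-\Delta$ students under $\pi^1$ are above her under both orders. So at most $\Delta$ students are above her under $\pi^2$ and below her under $\pi^1$. Hence at least $q^1$ chosen early students are above her under $\pi^1$.

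(ii) Apply Theorem~\ref{thm:seats}(ii) with quotas $(k+2,2k+3)$ and ceilings $(2k+2,3k+3)$. Then $e=k$, $K=5k+6$ and $N\leq11k+16$, so the market has at most $17k+22$ students.
\end{proof}

Third, there may be $T$ periods, each with its own quotas and priorities. A student's type is then an entry date $\tau$, and she needs a seat at one school in periods $\tau,\dots,T$. Let $\mu^t(s)$ be the set of students at $s$ with entry date at most $t$. The other definitions and Lemma~\ref{lem:da} carry over unchanged. The doubling technique from online algorithms \citep{ck06} shows that the factor stays bounded.

\begin{proposition}\label{pro:T}
For every $T\geq2$, every $T$-period market admits a $4$-stable and strategy-proof mechanism. No factor below $\varphi$ has this property.
\end{proposition}

\begin{proof}
Fix a school and put $g(\tau)=\lfloor\log_2\min_{t\geq\tau}q^t\rfloor$, which is nondecreasing in $\tau$. Group the entry dates by their value of $g$. For each nonempty group $h$, there is a period $t_h$, no earlier than any date in the group, with $q^{t_h}<2^{h+1}$. From the applicants whose dates lie in group $h$, take the best $q^{t_h}$ under $\pi^{t_h}$. Conditions (a) and (b) hold group by group, and each rejected applicant of group $h$ is excluded in period $t_h$. Enrollment in period $t$ is at most $\sum_{h=0}^{g(t)}2^{h+1}<4\cdot2^{g(t)}\leq4q^t$. For the second statement, use the market of Theorem~\ref{thm:golden} and let periods $3,\dots,T$ repeat period 2.
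\end{proof}

\section{Concluding remarks}\label{sec:end}

A single priority order per school looks like a simplifying assumption, since stable matchings exist without it. For incentives, it is close to necessary. A clearinghouse that allocates two years at once, or a nursery together with the school it feeds, has a strong reason to use the same ranking at both stages. If it cannot, then pooling the applicants or splitting them by entry date attains the best worst-case expansion factor.

Our mechanisms rely on the assumption, inherited from the preference domain, that a late family will not accept an early start. Under the split rule, a family that could tolerate one might enter early to benefit from its first-period priority. The impossibility results hold on every larger domain.

We leave three questions open. Theorem~\ref{thm:seats} does not cover ceilings with $Q^1<q^2$ and $Q^2=q^1+q^2-1$. For three or more periods, we know only that the optimal factor lies between $\varphi$ and $4$. Finally, our lower bound uses auxiliary schools that have no extra seats. We do not know whether a smaller factor suffices when every school is large and all of them may expand.

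\end{document}
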